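\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\la{\langle}
\def\ra{\rangle}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}
\title{On the absence of ferromagnetism in generic and amorphous random anisotropy magnets up to four dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider magnets whose local easy axes are random, with a rotation invariant law. They include the Ising magnet whose couplings are inner products of independent spherical vectors. The Imry--Ma argument predicts that such systems have no spontaneous magnetization in dimensions $d\le4$. The theorem of Aizenman and Wehr does not give this, because the disorder is even in the spins. We prove the prediction for $2\le d\le 4$, at every positive temperature and uniformly over boundary conditions, in two settings. The first is the nearest neighbor lattice model with a generic anisotropy, in which all even harmonics fluctuate, however weakly. Here the spatial average of every continuous local observable is rotation invariant. The second is the amorphous magnet on Poisson points, with uniaxial anisotropy of finite or infinite strength and random exchange constants that can be arbitrarily weak. For the Ising magnet the exchange may instead be constant, provided the vectors can be arbitrarily short, as Gaussian vectors can. The nearest neighbor lattice model with purely quadratic or infinite anisotropy is covered only for $d=2$.
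\end{abstract}

\section{Introduction}

Inner products of random vectors appear in physics as the couplings of disordered magnets. Let $x_i$ be independent vectors in $\R^M$, $M\ge2$, with a common spherically symmetric law. Yu and Zhang~\cite{YZ} found the joint distribution of the products $x_i\cdot x_j$, including the singular case of more vectors than dimensions, and named the magnet with these couplings as an application. For Ising spins its energy is
\be\label{ising}
H=-\sum_{\la ij\ra}K_{ij}\,(x_i\cdot x_j)\,\sigma_i\sigma_j
=-\sum_{\la ij\ra}K_{ij}\,S_i\cdot S_j,\qquad S_i=\sigma_ix_i,\quad\sigma_i=\pm1,
\ee
where the sum runs over neighboring sites and the $K_{ij}$ are exchange constants. The first question about this magnet is whether it orders, that is, whether the $S_i$ select a common direction. On the complete graph they do at low temperature~\cite{DV}.

The same question arises for continuous spins with random anisotropy,
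\be\label{ram}
H=-\sum_{\la ij\ra}K_{ij}\,S_i\cdot S_j-\sum_iV_i(S_i),\qquad S_i\in\R^M,\quad|S_i|=1 .
\ee
Here the $V_i$ are independent copies of a random continuous function on the sphere. It is even, $V(-S)=V(S)$, and its law is invariant under $SO(M)$. The choice
\be\label{hpz}
V_i(S)=D\,(x_i\cdot S)^2,\qquad D>0,
\ee
is the model of amorphous magnetism of Harris, Plischke and Zuckermann~\cite{HPZ}. For unit vectors $x_i$ it becomes (\ref{ising}) as $D\to\infty$.

Following Imry and Ma~\cite{IM}, Pelcovits, Pytte and Rudnick~\cite{PPR} argued in 1978 that random anisotropy destroys ferromagnetism below four dimensions. The problem has since been studied by the renormalization group~\cite{Fisher,Feldman} and by simulation~\cite{PPV}; see~\cite{DFH} for a review and~\cite{VKL} for a recent use of the argument. For random \emph{fields} the prediction was proved for $d\le4$ by Aizenman and Wehr~\cite{AW}, with quantum and quantitative extensions in~\cite{AGL,DHP}. These theorems control the observable to which the disorder is coupled. A random anisotropy is coupled only to the axis $\pm S_i$, and isotropy of the axes does not exclude a magnetization. In (\ref{ising}), for instance, the axes are isotropic whatever the spins do, yet the configuration $\sigma_i={\rm sgn}(u\cdot x_i)$ is magnetized along $u$. We know of no earlier proof that an even random anisotropy removes the magnetization at all positive temperatures in three or four dimensions.

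In this paper we give such a proof for two classes of models. Throughout, $0<\beta<\infty$ is the inverse temperature, and the $x_i$ have all moments finite and are not almost surely zero. Let $\Lambda_\ell=\{-\ell,\dots,\ell\}^d$, and let $\la\cdot\ra^\tau_\Lambda$ be the thermal average in $\Lambda$ with the spins outside frozen to $\tau$.

We call the anisotropy \emph{generic} if, for almost every $V$ and every even polynomial $f$, the function $V+\epsilon f$ lies in the support of the law of $V$ for all small enough $|\epsilon|$. Supports are taken in the uniform norm. An example is
\be
V(S)=D\,(x\cdot S)^2+\sum_{l\ge0}\epsilon_lV^{(l)}(S),
\ee
where the terms are independent, $V^{(l)}$ is uniform in the unit ball (for that norm) of the spherical harmonics of degree $2l$, and the $\epsilon_l>0$ are summable. Thus (\ref{hpz}) becomes generic after an arbitrarily small perturbation. Such higher harmonics also arise under renormalization~\cite{Fisher}.

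\medskip\noindent{\bf Theorem 1.}
\emph{Let $2\le d\le4$. Consider (\ref{ram}) on $\Z^d$ with $K_{ij}=1$ for nearest neighbors and a generic anisotropy. Let $\phi$ be a continuous function of finitely many spins, $\phi_z$ its translates, and $R\in SO(M)$. Then almost surely}
\be
\lim_{\ell\to\infty}\ \sup_\tau\ \Big\la\Big|\frac1{|\Lambda_\ell|}\sum_{z\in\Lambda_\ell}\big[\phi_z(S)-\phi_z(RS)\big]\Big|^2\Big\ra^\tau_{\Lambda_\ell}=0 .
\ee
\emph{In particular, almost surely,}
\be\label{nomag}
\lim_{\ell\to\infty}\ \sup_\tau\ \Big\la\Big|\frac1{|\Lambda_\ell|}\sum_{i\in\Lambda_\ell}S_i\Big|^2\Big\ra^\tau_{\Lambda_\ell}=0 .
\ee

In the \emph{amorphous} magnet the sites are the points $r_i$ of a Poisson process of any intensity in $\R^d$. Two sites are neighbors when their distance is at most $1$. The $K_{ij}\in[0,1]$ are independent copies of a variable $K$, independent of the rest of the disorder. We identify a subset of $\Z^d$ with the union of the unit cells centered at its points.

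\medskip\noindent{\bf Theorem 2.}
\emph{Let $2\le d\le4$. The amorphous magnet satisfies (\ref{nomag}) almost surely in each of the following cases.}

(a) \emph{The model is (\ref{ising}), or (\ref{ram}) with the anisotropy (\ref{hpz}), and $0$ is a non-isolated point of the support of $K$.}

(b) \emph{The model is (\ref{ising}) with $K=1$, and $0$ is a non-isolated point of the support of $|x_i|$.}

\medskip
Case (a) allows vectors of fixed length, with $K$ uniform on $[0,1]$ for example. Case (b) contains the magnet whose couplings are exactly the inner products of Gaussian vectors. Since $\tau$ may depend on the disorder, (\ref{nomag}) holds in every infinite volume Gibbs state. For completeness we also record what the relative entropy proof of the Mermin--Wagner theorem~\cite{FP} gives in the plane.

\medskip\noindent{\bf Proposition 3.}
\emph{On $\Z^2$, with $K_{ij}=1$ for nearest neighbors, (\ref{nomag}) holds almost surely for (\ref{ising}) and for (\ref{ram}) with the anisotropy (\ref{hpz}).}

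\medskip
The proofs of the theorems have two steps. The first, essentially the argument of~\cite{AW}, shows that the mean free energy of any finite pattern of disorder does not depend on the direction of an infinitesimal field. The second, which is the new part, shows that in a magnetized state some pattern would detect that direction.

The difficulty is that derivatives of the mean free energy are disorder averages of \emph{truncated} correlations. One cannot simply solve these for the ordinary correlations, because the limiting state need not be a function of the disorder, and the average of a product of correlations need not factorize. Randomness of the limiting state is a familiar obstacle in spin glasses~\cite{ANSW}. On the lattice we isolate the untruncated term by its growth at complex values of the spins. In the amorphous magnet we measure it with a weak chain of extra sites.

In the next section we fix the notation and state two lemmas. The derivation follows, and the lemmas are proved in the appendix.

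\section{Two Lemmas}

We treat all the models together. The disorder is a family $\omega=(\omega_z)_{z\in\Z^d}$ of independent, identically distributed variables, one for each unit cell, and $\E$ is the average over it. On the lattice a cell contains one site. In the amorphous magnet $\omega_z$ lists the points of the cell and their vectors. It also carries an array of copies of $K$, which supplies the exchange constants within the cell and towards the touching cells that follow it lexicographically.

Each site has a probability measure $\lambda_i$ for its spin. This is $\frac12(\delta_{x_i}+\delta_{-x_i})$ for (\ref{ising}), and is proportional to $e^{\beta V_i(S)}dS$ for (\ref{ram}). It is invariant under $S\to-S$. Let $w_z$ be the sum of $|S_i|$ over the cell $z$. It depends only on $\omega_z$ and has all moments finite. Only equal or touching cells interact, with energy at most $w_zw_{z'}$ in absolute value.

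In the setting of Theorem 1, an \emph{observable} is a continuous function of finitely many spins. In the other settings it is a component of the total spin of the cell $0$. In all cases its translates obey $|\phi_z|\le Cw_z$. Here and below, $C$ denotes constants that may change from line to line.

Fix an observable $\phi$, a sequence $h_n\downarrow0$, and tori of integer side $N_n\to\infty$. On the $n$th torus put
\be
F_n(\omega)=\log\int\prod_i\lambda_i(dS_i)\,\exp\Big(\beta\sum_{\la ij\ra}K_{ij}\,S_i\cdot S_j+h_n\sum_z\phi_z(S)\Big),
\ee
and let $\la\cdot\ra_n$ be the corresponding thermal average. For $R\in SO(M)$, let $R\omega$ be the disorder with every $\lambda_i$ rotated by $R$. It has the same law as $\omega$. By a change of variables, $F_n(R\omega)$ is also the value of $F_n$ for the system with disorder $\omega$ and with $\phi(RS)$ in place of $\phi(S)$. We write $\la\cdot\ra'_n$ for the thermal average in that system. Then
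\be\label{prime}
\E\la\psi(S)\ra'_n=\E\la\psi(R^{-1}S)\ra_n .
\ee
The difference
\be
G_n(\omega)=F_n(\omega)-F_n(R\omega)
\ee
has mean zero and is invariant under lattice translations of the torus.

We shall also rotate the disorder by a slowly varying angle. Let $R_\theta$ be the rotation by $\theta$ in a fixed plane, and let $\chi$ be a finitely supported real function on $\Z^d$. Define $\omega^t$ by applying $R_{t\chi_z}$ in the cell $z$. This again preserves the law. Since $R_aS\cdot R_bS'=S\cdot R_{b-a}S'$, a change of variables and Taylor's formula give, for large $n$,
\be\label{twist}
F_n(\omega^t)-F_n(\omega)=\log\la e^{X_t}\ra_n,\qquad
|X_t-tJ|\le Ct^2{\cal E}+Ch_n{\cal W}.
\ee
Here $X_t$ is the change in the exponent when the spins of each cell $z$ are rotated by $R_{t\chi_z}$, and $J$ does not depend on $t$. The error terms are
\be
{\cal E}=\sum_{z,z'\ {\rm touching}}w_zw_{z'}(\chi_z-\chi_{z'})^2
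\ee
and ${\cal W}$, the sum of $w_z$ over a fixed finite neighborhood of the support of $\chi$.

\medskip\noindent{\bf Lemma 1.}
\emph{Let $d\le4$ and $R\in SO(M)$. If $f$ is a square integrable function of the disorder in finitely many cells, then $\E[f\,G_n]\to0$.}

\medskip
The second lemma is about inner products of unit vectors. These obey many algebraic constraints when there are more vectors than dimensions~\cite{YZ}, but their exponentials remain independent in a strong sense. An entire function $L$ on $({\mathbb C}^M)^\Lambda$ is of \emph{exponential type} if $|L(S)|\le C\exp(C\sum_i|S_i|)$.

\medskip\noindent{\bf Lemma 2.}
\emph{Let $M\ge2$, let $\Lambda\subset\Z^d$ be finite, and let ${\cal B}$ be its set of nearest neighbor bonds. Let $L_a$, $a\in\{-1,0,1\}^{\cal B}$, be of exponential type. Suppose that}
\be\label{expsum}
\sum_aL_a(S)\exp\Big(\beta\sum_{\la ij\ra\in{\cal B}}a_{ij}\,S_i\cdot S_j\Big)=0
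\ee
\emph{whenever all $S_i$ are real unit vectors. Then each $L_a$ vanishes at all such $S$.}

\section{Derivation}

\noindent\emph{Reduction to an even observable.}
Let $\Phi$ be a finite vector of observables with $\Phi(RS)=U_R\Phi(S)$, where $U$ is an orthogonal representation of $SO(M)$ with no nonzero invariant vector. The total spin of a cell is the basic example. Write $\bar\Phi_\ell=|\Lambda_\ell|^{-1}\sum_{z\in\Lambda_\ell}\Phi_z$.

Add a term ${\bf h}\cdot\sum_z\Phi_z$ to the exponent of the Gibbs weight, and let $Z$ be the partition function in $\Lambda_\ell$. Then $|\Lambda_\ell|^{-1}\log Z$ converges almost surely and in mean to a nonrandom convex function $P({\bf h})$. The convergence is uniform in $\tau$, and the mean has the same limit on tori. This is the standard argument: cutting the system into cubes of a fixed side changes $\log Z$ by at most a sum of stationary integrable variables along the cuts, and the cubes are independent. Put
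\be
m=\max_{|u|=1}\ \lim_{h\downarrow0}\frac{P(hu)-P(0)}h .
\ee
By convexity, $m\ge0$. For a unit vector $u$ and $h,\epsilon>0$, Markov's inequality bounds the thermal probability of $u\cdot\bar\Phi_\ell>m+\epsilon$ by
\[
\exp\big\{|\Lambda_\ell|\,[P(hu)-P(0)-h(m+\epsilon)+o(1)]\big\},
\]
uniformly in $\tau$. For small $h$ this tends to zero. We apply it to a fine finite net of directions. Also, $|\bar\Phi_\ell|$ is at most $C|\Lambda_\ell|^{-1}\sum_zw_z$, which converges almost surely and is bounded in $L^4$. Hence
\be\label{upper}
\limsup_\ell\ \sup_\tau\la|\bar\Phi_\ell|^2\ra^\tau_{\Lambda_\ell}\le m^2\ \ {\rm a.s.},\qquad
\limsup_\ell\ \E\sup_\tau\la|\bar\Phi_\ell|^2\ra^\tau_{\Lambda_\ell}\le m^2 .
\ee
Our task is therefore to prove $m=0$.

From now on let $u$ attain the maximum, and take $\phi=u\cdot\Phi$ in Section II. Choose $h_n\downarrow0$ among the points where $h\mapsto P(hu)$ is differentiable. By convexity we can let $N_n$ grow so fast that $\E\la\phi_0\ra_n\to m$. For fixed $\ell$, the law of the spins in $\Lambda_\ell$ given the others has a density tending to $1$ with respect to the law at zero field. Dominated convergence gives
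\[
\limsup_n\E\la|\bar\Phi_\ell|^2\ra_n\le\E\sup_\tau\la|\bar\Phi_\ell|^2\ra^\tau_{\Lambda_\ell}.
\]
Translation invariance gives $\E\la u\cdot\bar\Phi_\ell\ra_n\to m$. Expanding the square and using (\ref{upper}), we find
\be\label{sharp}
\lim_\ell\ \limsup_n\ \E\la|\bar\Phi_\ell-mu|^2\ra_n=0 .
\ee

Suppose we can show, for every $R\in SO(M)$, that
\be\label{goal}
\lim_\ell\ \limsup_n\ \Big|\E\la(u\cdot\bar\Phi_\ell)^2\ra_n-\E\la(u\cdot\bar\Phi_\ell)^2\ra'_n\Big|=0 .
\ee
By (\ref{prime}) and (\ref{sharp}), this says $m^2=m^2(u\cdot U_Ru)^2$. If $m>0$, then $U_Ru=\pm u$ for all $R$. Since $SO(M)$ is connected, $u$ would be invariant, which we have excluded. Thus (\ref{goal}) implies $m=0$.

\medskip\noindent\emph{Proof of Theorem 1.}
By uniform approximation we may assume that the function in the theorem is a polynomial. We may further assume that it is even or odd under the reversal of all spins. The polynomials in the same spins with the same parity and bounded degree form a finite dimensional representation of $SO(M)$, orthogonal for the uniform measure on the spheres. The difference between a polynomial and its rotation is orthogonal to the invariant polynomials. Let the components of $\Phi$ be an orthonormal basis of the orthogonal complement of the invariants. It is then enough to prove (\ref{goal}) for this $\Phi$.

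The function $(u\cdot\bar\Phi_\ell)^2$ is even under the reversal of all spins. So it suffices to show that
\be\label{even}
\E\la\psi\ra_n-\E\la\psi\ra'_n\to0
\ee
for every continuous function $\psi$ of the spins in a cube $\Lambda$ such that $\psi(-S)=\psi(S)$.

Let $g_n(V_\Lambda)=\E[G_n|V_\Lambda]$, defined for all $V_\Lambda$ by integrating over the other potentials. It satisfies
\[
|g_n(V_\Lambda)-g_n(\tilde V_\Lambda)|\le2\beta\sum_{i\in\Lambda}\|V_i-\tilde V_i\|_\infty .
\]
Applying Lemma 1 to indicators of small balls, we conclude that $g_n\to0$ at every point of the support of $V_\Lambda$.

Fix $V_\Lambda$ such that each $V_i$ has the property required in the definition of a generic anisotropy. Fix also even polynomials $f_i$, $i\in\Lambda$. Replacing $V_i$ by $V_i+\epsilon_if_i/\beta$ changes $g_n$ by
\be\label{gen}
\E\Big[\log\big\la e^{\sum_i\epsilon_if_i(S_i)}\big\ra_n-\log\big\la e^{\sum_i\epsilon_if_i(S_i)}\big\ra'_n\ \Big|\ V_\Lambda\Big].
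\ee
This tends to zero for small real $\epsilon_i$. It is also holomorphic and bounded, uniformly in $n$, in a complex neighborhood of the origin. By Montel's theorem and the identity theorem, its derivatives at the origin tend to zero. Differentiating once in each $\epsilon_i$ gives
\be\label{cum}
\sum_{\cal P}c_{\cal P}\ \E\Big[\prod_{B\in{\cal P}}\Big\la\prod_{i\in B}f_i\Big\ra_n-\prod_{B\in{\cal P}}\Big\la\prod_{i\in B}f_i\Big\ra'_n\ \Big|\ V_\Lambda\Big]\to0 .
\ee
The sum is over partitions ${\cal P}$ of $\Lambda$, and $c_{\cal P}=(-1)^{|{\cal P}|-1}(|{\cal P}|-1)!$. We want to extract the term with a single block.

Condition on the spins outside a block $B$. They act on $i\in B$ through the field $\eta_i=\beta\sum_{j\sim i,\,j\notin B}S_j$. Hence the law of the spins in $B$ has, with respect to $\prod_{i\in B}\lambda_i$, the density
\be\label{dens}
(1+O(h_n))\,\exp\Big(\beta\sum_{\la ij\ra\subset B}S_i\cdot S_j\Big)L_{B,n}(S),\qquad
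L_{B,n}(S)=\Big\la\frac{e^{\sum_{i\in B}S_i\cdot\eta_i}}{Z_B(\eta)}\Big\ra_n .
\ee
In the last expression only $\eta$ is averaged, and $Z_B(\eta)$ is the partition function of $B$ in the fields $\eta$. We have $|\eta_i|\le2d\beta$ and $Z_B(\eta)\ge e^{-C|B|}$. So $L_{B,n}$ is of exponential type, with constants independent of $n$ and of the disorder. The same is true of its primed analogue, and therefore of
\be
L_{{\cal P},n}=\E\Big[\prod_{B\in{\cal P}}L_{B,n}-\prod_{B\in{\cal P}}L'_{B,n}\ \Big|\ V_\Lambda\Big].
\ee
By Montel's theorem, any subsequence has a further subsequence along which all the $L_{{\cal P},n}$ converge locally uniformly to functions $L_{\cal P}$ of exponential type.

Let ${\cal B}({\cal P})$ be the set of bonds with both ends in the same block. In the limit, (\ref{cum}) says that
\[
\sum_{\cal P}c_{\cal P}\,L_{\cal P}(S)\exp\Big(\beta\sum_{\la ij\ra\in{\cal B}({\cal P})}S_i\cdot S_j\Big)
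\]
integrates to zero against $\prod_if_i(S_i)\lambda_i(dS_i)$, for all even polynomials $f_i$. The $\lambda_i$ are even and have full support. So the part of this function that is even in each spin separately must vanish. Writing $sS=(s_iS_i)_{i\in\Lambda}$, we have for all unit vectors
\be
\sum_{s\in\{\pm1\}^\Lambda}\ \sum_{\cal P}c_{\cal P}\,L_{\cal P}(sS)\exp\Big(\beta\sum_{\la ij\ra\in{\cal B}({\cal P})}s_is_j\,S_i\cdot S_j\Big)=0 .
\ee
This has the form (\ref{expsum}). Since $\Lambda$ is connected, the exponent with $a_{ij}=1$ on every bond occurs only when ${\cal P}=\{\Lambda\}$ and all the $s_i$ are equal. Lemma 2 therefore gives
\be
L_{\{\Lambda\}}(S)+L_{\{\Lambda\}}(-S)=0 .
\ee
By (\ref{dens}) with $B=\Lambda$, it follows that $\E[\la\psi\ra_n-\la\psi\ra'_n\,|\,V_\Lambda]\to0$ along our subsequence. As the first subsequence was arbitrary, this holds along the whole sequence. It holds for almost every $V_\Lambda$, so bounded convergence gives (\ref{even}). This proves Theorem 1.

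\medskip\noindent\emph{Proof of Theorem 2.}
Now $\Phi$ is the total spin of a cell. For $r\in\R^d$ let
\be
b(r)=\sum_{j:\ |r_j-r|\le1}S_j .
\ee
We examine the system by adding sites to it. A \emph{probe} $\xi$ consists of positions $p_1,\dots,p_k$, vectors $v_1,\dots,v_k$, couplings $y_{ac}$ between the new sites, and couplings $\kappa_a$ to the old ones. Let $\lambda^v$ be the spin measure of a site with vector $v$, and put
\begin{align}
W_\xi&=\int\prod_a\lambda^{v_a}(dT_a)\exp\Big(\beta\sum_{a<c}y_{ac}\,T_a\cdot T_c+\beta\sum_a\kappa_a\,T_a\cdot b(p_a)\Big),\\
\Gamma_n(\xi)&=\E\big[\log\la W_\xi\ra_n-\log\la W_\xi\ra'_n\big].
\end{align}
Let $\Lambda$ be a cube containing all points within distance $3$ of the probe. Changing the vectors and couplings by $\delta$ changes $\log W_\xi$ by at most $C\delta(1+\sum_{z\in\Lambda}w_z)$. Moving $p_a$ by $\delta$ changes it by at most $C\sum|S_j|$, where the sum is over the symmetric difference of two balls and has mean $O(\delta)$. Thus the $\Gamma_n$ are equicontinuous in $\xi$.

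Call a probe \emph{allowed} if the following hold. Each $v_a$ lies in the support of $x_i$, and each $\kappa_a$ lies in the support of $K$. For each pair, either $|p_a-p_c|<1$ and $y_{ac}$ lies in the support of $K$, or $|p_a-p_c|>1$ and $y_{ac}=0$. We claim that
\be\label{probe}
\Gamma_n(\xi)\to0\quad\hbox{for allowed probes and their limits.}
\ee

By equicontinuity we may take $\xi$ allowed. For small $\delta$, form $\tilde\omega$ by adding to $\omega$ one point uniformly distributed in the $\delta$-ball around each $p_a$. Draw the vectors of the new points, and all their exchange constants, from the original laws conditioned to lie within $\delta$ of the values prescribed by $\xi$.

We use the Mecke formula~\cite{LP}. For a Poisson process $\Pi$ of intensity $\varrho$, it states that the expected sum of $f(p_1,\dots,p_k;\Pi)\ge0$ over ordered $k$-tuples of distinct points is
\[
\varrho^k\int\E f(p_1,\dots,p_k;\Pi\cup\{p_1,\dots,p_k\})\,dp_1\cdots dp_k .
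\]
It shows that $\tilde\omega$, as a configuration of points, vectors and exchange constants, has a density with respect to $\omega$. This density is a sum over $k$-tuples and depends only on the configuration in $\Lambda$. If $\Lambda$ contains $N$ points, there are at most $N^k$ terms. Each involves at most $kN$ conditioned exchange constants and is at most $C^{1+kN}$. Since $N$ is Poisson, the density is square integrable.

Lemma 1 now gives $\E G_n(\tilde\omega)\to0$. On the other hand, integrate out the new spins and use the continuity bounds above together with $\E G_n(\omega)=0$. This gives
\[
\E G_n(\tilde\omega)=\Gamma_n(\xi)+O(\delta)+O(h_n).
\]
Letting $n\to\infty$ and then $\delta\to0$ proves (\ref{probe}).

We next build a chain between two points $r,r'$ with $|r-r'|>2$. Put $j=\lceil|r-r'|/2\rceil$ and $k=2j+1\ge5$. Join $p_1=r$ to $p_k=r'$ by a planar zigzag of $2j$ unit steps, each advancing by $|r-r'|/(2j)>1/2$ in the direction of $r'-r$. Points that are not consecutive are then more than a unit distance apart, and we give them coupling zero. Each step can be slightly lengthened or shortened independently of the others. Hence (\ref{probe}) applies with each link $y_a=y_{a,a+1}$ either switched off or given any value in the support of $K$.

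We choose the parameters as follows.

In case (a), let $t\downarrow0$ in the support of $K$. Take $y_a\in\{0,t\}$, $\kappa_1=\kappa_k=t$, and all other $\kappa_a=0$. Take all $v_a$ equal to a fixed nonzero multiple $v$ of $u$ in the support of $x_i$.

In case (b), let $t\downarrow0$ in the support of $|x_i|$. Take $y_a\in\{0,1\}$, all $\kappa_a=1$, and all $v_a=tu$. By rescaling the $T_a$, this gives the same $W_\xi$ as $y_a\in\{0,t^2\}$, all $\kappa_a=t$, and all $v_a$ equal to $v=u$.

In both cases we expand $\log\la W_\xi\ra_n$ in the variables $y_a,\kappa_a$ with $v$ fixed. Its derivatives at real points are cumulants, and so are bounded by polynomials in $\sum_{z\in\Lambda}w_z$. The Taylor remainders are therefore controlled in mean, uniformly in $n$. The symmetry $T_a\to-T_a$ shows that every monomial has even degree at each site $a$, where this degree counts the factors $y_{a-1}$, $y_a$ and $\kappa_a$.

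Take the alternating sum over the $2^{k-1}$ ways of switching the links on and off. Only monomials containing every $y_a$ survive. Among these, the unique one of lowest order in $t$ is
\be\label{mono}
\kappa_1\,y_1y_2\cdots y_{k-1}\,\kappa_k .
\ee
Indeed, in case (a) all links occur to powers of the same parity. Odd powers give order at least $k+1$, with equality only for (\ref{mono}). Even powers give order at least $2(k-1)>k+1$. In case (b) the order is the sum of the degrees at the sites, which is at least $2k$. Equality forces degree two at every site, and again only (\ref{mono}) qualifies.

No proper divisor of (\ref{mono}) other than $1$ has even degree at every site. So its coefficient in $\log\la W_\xi\ra_n$ equals its coefficient in $\la W_\xi\ra_n$, which is
\[
\beta^{k+1}\,\la b(r)\cdot Q^kb(r')\ra_n,\qquad Q=\int TT^{\sf T}\lambda^v(dT).
\]
The same holds in the primed system. Apply (\ref{probe}) to each term of the alternating sum, divide by the leading power of $t$, and then let $t\to0$. We obtain
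\be\label{wire}
\E\la b(r)\cdot Q^kb(r')\ra_n-\E\la b(r)\cdot Q^kb(r')\ra'_n\to0 .
\ee

The anisotropy enters at this point. The matrix $Q$ has an eigenvalue $q_\parallel$ along $u$ and a strictly smaller eigenvalue $q_\perp\ge0$ on $u^\perp$. Thus
\[
Q^k=q_\perp^k{\bf 1}+(q_\parallel^k-q_\perp^k)\,uu^{\sf T}.
\]
By (\ref{prime}), the multiple of the identity contributes nothing to (\ref{wire}). Consequently, whenever $|r-r'|>2$,
\be\label{two}
\E\la(u\cdot b(r))(u\cdot b(r'))\ra_n-\E\la(u\cdot b(r))(u\cdot b(r'))\ra'_n\to0 .
\ee
Average (\ref{two}) over $r,r'\in\Lambda_\ell$, using bounded convergence. The pairs with $|r-r'|\le2$ contribute $O(\ell^{-d})$. The average of $b(r)$ over $\Lambda_\ell$ equals $\bar\Phi_\ell$ times the volume of the unit ball, up to a boundary term. That term is bounded, uniformly in the spins, by a variable of $L^2$ norm $O(1/\ell)$. This proves (\ref{goal}), and with it Theorem 2.

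\medskip\noindent\emph{Proof of Proposition 3.}
Take $\Phi=S_0$ and rotate in a plane containing $u$. Since $\Z^2$ is recurrent, there is a finitely supported $\chi$ with $\chi_0=1$ and $\E{\cal E}\le\epsilon$. Let $\mu$ be the measure $\la\cdot\ra_n$, and let $\mu^t$ be the probability measure proportional to $e^{X_t}\mu$. By (\ref{twist}), their relative entropy is
\[
{\cal H}(\mu|\mu^t)=F_n(\omega^t)-F_n(\omega)-\la X_t\ra_n\ge0 .
\]
The two free energies have the same mean. Adding the cases $t=\pm\pi$ cancels $J$, so $\E{\cal H}(\mu|\mu^\pi)\le C\epsilon+O(h_n)$. Since $\omega^\pi$ has the law of $\omega$, we also have $\E\mu^\pi(u\cdot S_0)=-\E\mu(u\cdot S_0)$. The inequalities of Pinsker and Cauchy--Schwarz then give $2m\le C\sqrt\epsilon$ in the limit. Hence $m=0$, and (\ref{upper}) completes the proof.

\medskip
We end with the limits of these results. They give no rate of decay, and they are compatible both with spin glass order and with the quasi-long-range order predicted in~\cite{Feldman}. They say nothing about zero temperature or about $d\ge5$. For $d=3,4$ we have not settled the nearest neighbor lattice with exactly the anisotropy (\ref{hpz}), or with the Ising energy (\ref{ising}). Lemma 1 holds there too, but the disorder has only finitely many parameters at each site and leaves no room for a chain. By the reduction above, (\ref{goal}) is all that remains to be proved in those cases.

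\bigskip
\centerline{APPENDIX}
\medskip

\noindent\emph{Proof of Lemma 1.}
As in~\cite{AW}, we compare a spin wave bound of order $\ell^{d-2}$ with fluctuations of order $\ell^{d/2}$. Two changes adapt the argument to our setting. We use rotations by an arbitrary angle, and we bias the disorder by an arbitrary local function.

Every element of $SO(M)$ is a product of plane rotations, and rotations preserve the law of $\omega$. By telescoping, we may therefore assume $R=R_\alpha$ with $0\le\alpha<2\pi$.

Let $\Lambda$ be a cube of side $\ell$. Let $\chi$ equal $1$ on $\Lambda$ and on the cells touching it, and let it decrease linearly to zero across a further layer of width $\ell$. Then ${\cal E}$ is independent of $\omega_\Lambda$, and $\E{\cal E}\le C\ell^{d-2}$. By (\ref{twist}) and Jensen's inequality,
\[
F_n(\omega^t)-F_n(\omega)\ge t\la J\ra_n-Ct^2{\cal E}-Ch_n{\cal W}.
\]
Average this over $t=\alpha$ and $t=\alpha-2\pi$, with weights $1-\alpha/2\pi$ and $\alpha/2\pi$. The linear term cancels. For both values of $t$, the law of $\omega^t$ given $\omega_\Lambda$ is that of $R\omega$ given $\omega_\Lambda$. So we obtain an upper bound on $\E[G_n|\omega_\Lambda]$. The same bound for $R^{-1}$, evaluated at $R\omega_\Lambda$, is the matching lower bound. Hence
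\be\label{wave}
\big|\E[G_n|\omega_\Lambda]\big|\le C\ell^{d-2}+Ch_n\,\E[{\cal W}|\omega_\Lambda],
\ee
with $C$ independent of $\ell$ and $n$. For fixed $\Lambda$, the last term tends to zero in $L^2$.

In particular $\E[G_n|\omega_\Lambda]$ is bounded in $L^2$, so it suffices to treat bounded $f$. Since $\E G_n=0$, we may assume $\E f=0$ and $|f|\le1$. Let $f$ depend on a cube of side $\ell_0$, and let $f_y$ be its translate by $\ell_0y$, for $y\in\Z^d$. The $f_y$ are independent. For a finite nonempty $I\subset\Z^d$ put $f_I=\prod_{y\in I}f_y$. By (\ref{wave}), any subsequence has a further subsequence along which all the limits
\[
c_I=\lim_n\E[f_I\,G_n]
\]
exist. They are invariant under translations of $I$. We must show that $c_{\{0\}}=0$.

Let ${\cal Q}\subset\Z^d$ be a cube with $q$ points. The $f_y$ with $y\in{\cal Q}$ depend on a cube of side $\ell=\ell_0q^{1/d}$. Since $d\le4$, we have $C\ell^{d-2}\le A\sqrt q$ for some $A$ independent of $q$. The $f_I$ are orthogonal with norms at most $1$, so (\ref{wave}) and Bessel's inequality give
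\be\label{bessel}
\sum_{I\subset{\cal Q}}c_I^2\le A^2q .
\ee
For $|\epsilon|\le1$, the product $\prod_{y\in{\cal Q}}(1+\epsilon f_y)$ is a probability density. Integrating (\ref{wave}) against it gives
\be\label{tilt}
\Big|\sum_{I\subset{\cal Q}}\epsilon^{|I|}c_I\Big|\le A\sqrt q .
\ee
Define
\[
a_p(q)=q^{-(p+1)/2}\sum_{I\subset{\cal Q},\ |I|=p}c_I .
\]
Then $a_1(q)=c_{\{0\}}$. By (\ref{bessel}) and Cauchy--Schwarz, $|a_p(q)|\le A/\sqrt{p!}$.

We claim that $a_p(q)\to0$ as $q\to\infty$, for each $p\ge2$. A fixed set has $q(1-o(1))$ translates inside ${\cal Q}$. So (\ref{bessel}) implies $\sum^*c_I^2\le A^2$, where the star means that one set is taken from each translation class. There are only $O(q)$ sets in ${\cal Q}$ of diameter at most a fixed number $\Delta$, and they contribute $O(q^{(1-p)/2})$ to $a_p(q)$. By Cauchy--Schwarz, the remaining sets contribute at most
\[
\Big(\sum\nolimits^*_{{\rm diam}\,I>\Delta}c_I^2\Big)^{1/2},
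\]
which tends to zero as $\Delta\to\infty$. This proves the claim.

Finally, fix $t>0$ and put $\epsilon=t/\sqrt q$ in (\ref{tilt}). This gives $|\sum_pt^pa_p(q)|\le A$ for large $q$. The series is dominated by $\sum_pAt^p/\sqrt{p!}$, so letting $q\to\infty$ gives $t\,|c_{\{0\}}|\le A$. Since $t$ is arbitrary, $c_{\{0\}}=0$. This proves Lemma 1.

\medskip\noindent\emph{Proof of Lemma 2.}
We restrict (\ref{expsum}) to a complex curve. There it becomes an identity between exponentials of the kind considered by Borel~\cite{Borel}, which we treat directly.

Let $\varepsilon_i=\pm1$ according to the parity of the site $i$, so that neighbors have opposite signs. Let $e_1,e_2$ be orthonormal in $\R^M$. For $O=(O_i)\in SO(M)^\Lambda$ and complex $\zeta\ne0$, put
\[
n_i=\tfrac12\,O_i(e_1+{\rm i}\varepsilon_ie_2),\qquad S_i(\zeta)=\zeta n_i+\zeta^{-1}\bar n_i .
\]
For $|\zeta|=1$ the $S_i(\zeta)$ are real unit vectors, and $S_i(1)=O_ie_1$. By analytic continuation, (\ref{expsum}) holds at $S(\zeta)$ for all $\zeta\ne0$, with the dot product extended bilinearly. For $|\zeta|\ge1$ we have
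\[
S_i(\zeta)\cdot S_j(\zeta)=\zeta^2\,n_i\cdot n_j+O(1).
\]
So (\ref{expsum}) becomes
\be\label{borel}
\sum_ae^{\gamma_a\zeta^2}g_a(\zeta)=0,\qquad\gamma_a=\beta\sum_{\la ij\ra\in{\cal B}}a_{ij}\,n_i\cdot n_j .
\ee
Here $g_a(\zeta)$ is $L_a(S(\zeta))$ times a nonvanishing holomorphic factor. It is holomorphic for $\zeta\ne0$, and $|g_a(\zeta)|\le Ce^{C|\zeta|}$ for $|\zeta|\ge1$.

The $\gamma_a$ are pairwise different functions of $O$. To see this, let $O_i$ be the rotation by $\theta_i$ in the plane of $e_1,e_2$. For neighbors $i,j$ we then have
\[
n_i\cdot n_j=\tfrac12\,e^{-{\rm i}\varepsilon_i(\theta_i-\theta_j)} .
\]
Different bonds give different characters of the torus of angles, and these are linearly independent. The $\gamma_a$ are real analytic on the connected manifold $SO(M)^\Lambda$. Their values are therefore pairwise different for a dense set of $O$. Fix such an $O$.

Suppose that not all the $g_a$ vanish identically, and discard those that do. By (\ref{borel}), at least two remain. Among them choose $a$ with $|\gamma_a|$ largest, so that $\gamma_a\ne0$. On a ray where $\gamma_a\zeta^2$ is positive, ${\rm Re}\,[(\gamma_{a'}-\gamma_a)\zeta^2]$ is negative for every other remaining $a'$. Hence it is at most $-\delta|\zeta|^2$ in a narrow sector around the ray, for some $\delta>0$. In this sector (\ref{borel}) gives
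\[
|g_a(\zeta)|\le Ce^{C|\zeta|-\delta|\zeta|^2},\qquad|\zeta|\ge1 .
\]
The mean of $\log|g_a|$ over the circle $|\zeta|=\rho\ge1$ is therefore at most $C\rho-\delta'\rho^2$, with $\delta'>0$. But $g_a$ is holomorphic and not identically zero, so this mean is a finite convex function of $\log\rho$. It is thus bounded below by an affine function of $\log\rho$, which is a contradiction.

All the $g_a$ therefore vanish. At $\zeta=1$ this says that every $L_a$ vanishes at $(O_ie_1)_{i\in\Lambda}$. These points are dense in the product of the spheres, and Lemma 2 follows by continuity.

\begin{thebibliography}{99}
\bibitem{YZ} Y.-K. Yu and Y.-C. Zhang, \emph{On the anti-Wishart distribution}, Physica A {\bf 312}, 1 (2002).
\bibitem{DV} B. Derrida and J. Vannimenus, J. Phys. C {\bf 13}, 3261 (1980).
\bibitem{HPZ} R. Harris, M. Plischke and M. J. Zuckermann, Phys. Rev. Lett. {\bf 31}, 160 (1973).
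\bibitem{IM} Y. Imry and S.-k. Ma, Phys. Rev. Lett. {\bf 35}, 1399 (1975).
\bibitem{PPR} R. A. Pelcovits, E. Pytte and J. Rudnick, Phys. Rev. Lett. {\bf 40}, 476 (1978).
\bibitem{Fisher} D. S. Fisher, Phys. Rev. B {\bf 31}, 7233 (1985).
\bibitem{Feldman} D. E. Feldman, Phys. Rev. B {\bf 61}, 382 (2000).
\bibitem{PPV} F. Parisen Toldin, A. Pelissetto and E. Vicari, J. Stat. Mech. P06002 (2006).
\bibitem{DFH} M. Dudka, R. Folk and Yu. Holovatch, J. Magn. Magn. Mater. {\bf 294}, 305 (2005).
\bibitem{VKL} A. Vijay, J. Kim and J. Y. Lee, \emph{Short-range vector spin glasses: Parisi hierarchies and real-space ultrametricity}, arXiv:2610.12441.
\bibitem{AW} M. Aizenman and J. Wehr, Commun. Math. Phys. {\bf 130}, 489 (1990).
\bibitem{AGL} M. Aizenman, R. L. Greenblatt and J. L. Lebowitz, J. Math. Phys. {\bf 53}, 023301 (2012).
\bibitem{DHP} P. Dario, M. Harel and R. Peled, \emph{Quantitative disorder effects in low-dimensional spin systems}, arXiv:2101.01711.
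\bibitem{FP} J. Fr\"ohlich and C. Pfister, Commun. Math. Phys. {\bf 81}, 277 (1981).
\bibitem{ANSW} L.-P. Arguin, C. M. Newman, D. L. Stein and J. Wehr, J. Stat. Phys. {\bf 156}, 221 (2014).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process} (Cambridge University Press, 2017), Chapter 4.
\bibitem{Borel} \'E. Borel, Acta Math. {\bf 20}, 357 (1897).
\end{thebibliography}

\end{document}
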